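# First-order plants with concave degradation are globally asymptotically stable under antithetic feedback up to logarithmic gain four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider antithetic feedback for nonlinear first-order plants with increasing degradation, actuation and sensing rates. Suppose that the degradation rate has positive slope at zero, and that the degradation rate or the sensing rate is concave. We show that the closed loop is globally asymptotically stable, for every controller that admits an equilibrium, if and only if the logarithmic steady-state gain of the plant never exceeds 4. Neither hypothesis can be dropped. For Michaelis–Menten degradation with linear sensing, we find the exact range of set-points at which all such controllers are globally stabilizing. The proofs use an explicit, non-separable Lyapunov function.

## I. Introduction

The antithetic controller of Briat, Gupta and Khammash [1] realizes integral action through two species that annihilate each other. Jongeneel [2] recently proved that it globally stabilizes the first-order *linear* plant, whatever the parameters. He also pointed out that this fails once degradation saturates. In this note we ask which *nonlinear* first-order plants retain the property. When degradation has positive slope at zero, and degradation or sensing is concave, we give a complete answer: the logarithmic gain must be at most 4. The linear plant has gain 1.

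## II. Antithetic feedback

The closed loop under consideration is

$$
\begin{aligned}
\dot x&=-\phi(x)+k\psi(z_1)\\
\dot z_1&=r-\mu z_1z_2\\
\dot z_2&=\theta h(x)-\mu z_1z_2 .
\end{aligned}\tag{1}
$$

A *plant* is a triple $(\phi,\psi,h)$ of $C^1$ maps $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, with positive derivatives on $\mathbb R_{>0}$ and with $\phi(0)=h(0)=0$. These maps model degradation, actuation and sensing, respectively. We allow $\psi(0)>0$, which accounts for basal production.

A *controller* is a tuple $(k,r,\mu,\theta)\in\mathbb R^4_{>0}$. We call it *admissible* if (1) has an equilibrium in $\mathbb R^3_{>0}$. This equilibrium is then the only one in $\mathbb R^3_{\geq0}$, and it is determined by

$$
h(x^*)=r/\theta,\qquad k\psi(z_1^*)=\phi(x^*),\qquad \mu z_1^*z_2^*=r. \tag{2}
$$

Global asymptotic stability (GAS) always refers to the state space $\mathbb R^3_{\ge0}$.

For $z,x>0$, define

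$$
m(z):=\frac{z\psi'(z)}{\psi(z)},\qquad \ell(x):=\frac{h'(x)/h(x)}{\phi'(x)/\phi(x)},
$$

and let $\bar m,\bar\ell\in(0,\infty]$ be their suprema. The number $L:=m(z_1^*)\ell(x^*)$ is the *logarithmic gain* $\mathrm d\ln h/\mathrm d\ln z_1$ along the steady-state curve $\phi(x)=k\psi(z_1)$. Every positive pair $(x^*,z_1^*)$ arises from some controller, so $\bar m\bar\ell$ is the supremum of $L$ over all admissible controllers.

The local analysis is elementary. Put $\Sigma:=\mu(z_1^*+z_2^*)$. By (2), the Jacobian at the equilibrium has characteristic polynomial

$$
s(s+\phi'(x^*))(s+\Sigma)+\mu rL\phi'(x^*).
$$

By the Routh–Hurwitz criterion, the equilibrium is locally exponentially stable if

$$
\mu rL<\Sigma\,(\Sigma+\phi'(x^*)), \tag{3}
$$

and unstable if the opposite strict inequality holds. Since $\Sigma^2\ge4\mu r$, condition (3) holds whenever $L\le4$.

Conversely, suppose that $m(z_1^*)\ell(x^*)>4$ for some $x^*,z_1^*>0$, and take

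$$
k=\phi(x^*)/\psi(z_1^*),\qquad r=\mu (z_1^*)^2,\qquad \theta=r/h(x^*). \tag{4}
$$

Then $\Sigma(\Sigma+\phi'(x^*))/(\mu r)=4+2\phi'(x^*)/(\mu z_1^*)$, so the equilibrium is unstable for large $\mu$.

Much less is known globally. The closest result is [2, Thm. II.1], which gives GAS for linear $\phi,\psi,h$ by means of a separable Lyapunov function and LaSalle's principle. For linear plants of higher order, local conditions are given in [3], [4], and a Poincaré–Bendixson property is proved for the two-stage plant in [5]. Solutions are bounded for all stable positive linear plants [6]; see [7] for a survey, which also points to a nonlinear extension. Monostable and oscillatory regimes are studied in [8]. We are not aware of an earlier necessary and sufficient condition for global stability of (1) with nonlinear rates. We prove the following.

**Theorem II.1 (Global asymptotic stability).** *Consider a plant with $\phi'(0)>0$ for which $\phi$ or $h$ is concave.*

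*(a) The following are equivalent:*

- *(i) the equilibrium of (1) is GAS for every admissible controller;*
- *(ii) the equilibrium of (1) is Lyapunov stable for every admissible controller;*
- *(iii) $\bar m\bar\ell\le4$.*

*(b) Suppose that $h$ is concave and that $\ell\le\ell_0+\ell_1h$ on $\mathbb R_{>0}$, for constants $\ell_0\ge1$ and $\ell_1\ge0$. Then the equilibrium is GAS for every admissible controller with $\bar m(\ell_0+\ell_1r/\theta)\le4$.*

If $\phi$ is concave, then $\phi'(0)>0$ is automatic. Part (b) is intended for plants whose gain grows with the set-point.

*Proof.* Clearly (i) implies (ii), and (4) shows that (ii) implies (iii).

Next, we have $\bar\ell\ge1$. Indeed, if $\bar\ell<1$, then the positive nonincreasing function $h/\phi^{\bar\ell}$ would tend to $0$ as $x\to0^+$, because $h(x)=O(x)$ and $\phi'(0)>0$. Under (iii) we may therefore put $\ell_0:=\bar\ell$ and $\ell_1:=0$. Both remaining claims thus follow if we prove GAS under the assumptions

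$$
\ell\le\ell_0+\ell_1h,\qquad \ell_0\ge1,\qquad \ell_1\geq 0,\qquad \bar m(\ell_0+\ell_1h(x^*))\le4, \tag{5}
$$

where either $h$ is concave, or $\phi$ is concave and $\ell_1=0$.

By (5) we have $L\le4$, so the equilibrium is locally exponentially stable. Only global attractivity is left to show. The orthant $\mathbb R^3_{\ge0}$ is forward invariant. Solutions exist for all $t\ge0$, since $\dot z_1\le r$ successively bounds $z_1$, $x$ and $z_2$ on finite intervals. In the same order, these components are positive for $t>0$. Hence it suffices to consider solutions in $\mathbb R^3_{>0}$.

Take $\sqrt{\mu r}\,t$ as the new time, and put

$$
v:=\ln\big(\sqrt{\mu/r}\,z_1\big),\qquad w:=\sqrt{\mu/r}\,(z_1-z_2),\qquad y(x):=\frac{h(x)}{h(x^*)}-1 .
$$

Note that $y>-1$ and that $y$ has the sign of $x-x^*$. With

$$
P(v):=\frac{k\psi(\sqrt{r/\mu}\,e^v)}{\sqrt{\mu r}},\qquad R(x):=\frac{\phi(x)}{\sqrt{\mu r}},\qquad N(v):=2\sinh v,
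$$

the system (1) becomes

$$
\dot x=P(v)-R(x),\qquad \dot v=w-N(v)=:q,\qquad \dot w=-y(x). \tag{6}
$$

We study (6) on $\mathbb R_{>0}\times\mathbb R^2$. Its equilibrium satisfies $P(v^*)=R(x^*)=:R^*$ and $w^*=N(v^*)$. Finally, define

$$
\varepsilon:=\frac1{\ell_0+\ell_1h(x^*)}\in(0,1],\qquad \lambda:=1-\varepsilon\ell_0\in[0,1-\varepsilon].
$$

Then (5) gives $\bar m\le4\varepsilon$ and $\varepsilon\ell\le1+\lambda y$, that is,

$$
0<P'\le4\varepsilon P,\qquad \frac{\varepsilon y'}{(1+y)(1+\lambda y)}\le\frac{R'}{R}. \tag{7}
$$

***A family of Lyapunov candidates:*** Let $\beta\in[\varepsilon,1]$, to be selected below, and put $\alpha:=\beta-\varepsilon$ and $\kappa:=4\alpha$. Define

$$
\begin{aligned}
\omega(y)&:=\frac{1+\alpha y}{1+\beta y}, &\qquad G(x)&:=\int_{x^*}^x y(s)\,\omega(y(s))\,\mathrm ds,\\
f(q)&:=1+\frac{\varepsilon}{\beta}\big(e^{4\beta q}-1\big), & F(q)&:=\int_0^q e^{\kappa s}f(s)\,\mathrm ds .
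\end{aligned}
$$

The functions $\omega$ and $f$ are positive, $G\ge0$, and both $F$ and $f-1$ have the sign of $q$. Our candidate is

$$
V(x,v,w):=e^{\kappa w}G(x)+S(v,w), \tag{8}
$$

where, with $q=w-N(v)$,

$$
S(v,w):=e^{\kappa N(v)}P(v)F(q)+\int_{v^*}^v e^{\kappa N(s)}P(s)N'(s)\,\mathrm ds-R^*\int_{w^*}^w e^{\kappa s}\,\mathrm ds .
$$

The weight $e^{\kappa w}$ adapts an idea of Ardito and Ricciardi [9] for planar predator–prey systems.

We need the identity

$$
2(F'-\kappa F-1)=4\varepsilon F+e^{\kappa q}(f-1).
$$

It holds because both sides vanish at $q=0$, while their derivatives agree by $f'=4\beta f-\kappa$. Direct differentiation gives

$$
\partial_wS=e^{\kappa w}(Pf-R^*),\qquad \partial_vS=e^{\kappa N}\big[P'F-PN'(F'-\kappa F-1)\big].
$$

Using the identity and $N'=2\cosh v$, we get

$$
\partial_vS=-e^{\kappa N}(4\varepsilon P\cosh v-P')F-e^{\kappa w}P\,(f-1)\cosh v . \tag{9}
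$$

By (7) and $\cosh v\ge1$, it follows that

$$
q\,\partial_vS\le-e^{\kappa w}Pq(f-1)\le0. \tag{10}
$$

Therefore, along solutions of (6),

$$
\begin{aligned}
\dot V&=e^{\kappa w}\big[y\omega(P-R)-\kappa yG-y(Pf-R^*)\big]+q\,\partial_vS\\
&\le-e^{\kappa w}\big[P\,\Omega(y,q)+y(R\omega+\kappa G-R^*)\big],
\end{aligned}\tag{11}
$$

where

$$
\Omega(y,q):=(f(q)-1)(y+q)+\frac{\varepsilon y^2}{1+\beta y}.
$$

To find the sign of $\Omega$, write $\eta:=e^{2\beta q}$ and $\zeta:=1+\beta y>0$. Since $(\eta-1)^2=(\eta^2-1)\tanh(\beta q)$, we have

$$
\begin{aligned}
\frac{\beta^2}{\varepsilon}\Omega&=(\eta^2-1)(\zeta-1+\beta q)+\frac{(\zeta-1)^2}{\zeta}\\
&=\frac{(\eta\zeta-1)^2}{\zeta}+(\eta^2-1)\big(\beta q-\tanh(\beta q)\big).
\end{aligned}\tag{12}
$$

Both factors in the last product have the sign of $q$. Hence $\Omega\ge0$, with equality only if $q=y=0$.

***Selecting the weight:*** We now choose $\beta$ such that

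$$
y(R\omega+\kappa G-R^*)\ge0\qquad\text{for all }x>0. \tag{13}
$$

To do so, we compare $R$ with an auxiliary function $\sigma(x)$. If $h$ is concave, put

$$
\sigma:=R^*\Big(\frac{1+y}{1+\lambda y}\Big)^{1/\ell_0}.
$$

Otherwise $\phi$ is concave and $\lambda=0$, and we put $\sigma:=R$. In both cases $\sigma(x^*)=R^*$, and

$$
0<\frac{\varepsilon y'}{(1+y)(1+\lambda y)}\le\frac{\sigma'}{\sigma}\le\frac{R'}{R},\qquad (1+\lambda y)\sigma'\ \text{ is nonincreasing}. \tag{14}
$$

In the second case, (14) follows from (7) and the concavity of $R$. In the first case, $1-\lambda=\varepsilon\ell_0$ shows that $\sigma'/\sigma$ equals its stated lower bound, so (7) gives the upper bound. Moreover,

$$
(1+\lambda y)\sigma'=\varepsilon R^*\,y'\,(1+y)^{1/\ell_0-1}(1+\lambda y)^{-1/\ell_0}
$$

is a product of positive nonincreasing functions, because $h$ is concave and $\ell_0\ge1$.

Select

$$
\beta:=\frac{4\varepsilon+(1+\lambda+\varepsilon)\,\sigma'(x^*)}{4+2\sigma'(x^*)}. \tag{15}
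$$

This is a convex combination of $\varepsilon$ and $(1+\lambda+\varepsilon)/2\in[\varepsilon,1]$, so $\beta\in[\varepsilon,1]$ as required. With $Q:=(1+\alpha y)(1+\beta y)$, write

$$
(1+y)(1+\lambda y)-Q=c_1y+c_2y^2,\qquad c_1:=1+\lambda-\alpha-\beta,\quad c_2:=\lambda-\alpha\beta .
$$

The choice (15) says precisely that $\kappa=c_1\sigma'(x^*)$. In particular, $c_1\ge0$. Furthermore,

$$
\beta c_1-c_2=(1-\beta)(\beta-\lambda),\qquad \lambda c_1-c_2=(\lambda-\alpha)(\lambda-\beta),
$$

so $c_2\le\rho c_1$ for $\rho:=\max\{\beta,\lambda\}$.

The function $J:=(1+\rho y)\sigma'/Q$ is nonincreasing in $x$. For $\rho=\lambda$, this follows from (14), as $Q$ is positive and increasing. For $\rho=\beta$, we have $J=\sigma'/(1+\alpha y)$, and $\sigma'$ is nonincreasing by (14).

Now consider $H:=\sigma\,\omega(y)+\kappa G$. Using $\mathrm d\omega/\mathrm dy=-\varepsilon\omega/Q$, then (14), and then $c_2\le\rho c_1$, we obtain

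$$
\frac{H'}{\omega}=\sigma'-\frac{\varepsilon\sigma y'}{Q}+\kappa y\ \ge\ \kappa y-\sigma'\,\frac{c_1y+c_2y^2}{Q}\ \ge\ c_1y\,\big(J(x^*)-J(x)\big)\ \ge\ 0 .
$$

As $H(x^*)=R^*$, this gives $y(H-R^*)\ge0$. Also, $R/\sigma$ is nondecreasing by (14), so $y\omega(R-\sigma)\ge0$. The sum of these two inequalities is (13).

By (11)–(13), we conclude that $\dot V\le0$, and that $\dot V=0$ forces $x=x^*$ and $q=0$.

***LaSalle's invariance principle:*** The function $V$ need not be proper, so we verify that every solution stays in a compact subset of $\mathbb R_{>0}\times\mathbb R^2$. By (10), for fixed $w$ the map $v\mapsto S(v,w)$ is minimal where $q=0$. Hence

$$
V\ge S(N^{-1}(w),w)=\int_{w^*}^w e^{\kappa s}\big(P(N^{-1}(s))-R^*\big)\,\mathrm ds ,
$$

and the right-hand side tends to $+\infty$ as $w\to+\infty$. Thus, along a given solution, $w\le\bar w$ for some constant $\bar w$. By (6), also $v\le\bar v:=\max\{v(0),v^*,N^{-1}(\bar w)\}$.

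For the other bounds we use an excursion argument in the spirit of [6]. Fix

$$
v_0<v^*,\qquad w_0<\min\{w(0),N(v_0)-1\},\qquad x_0>\max\{x(0),x^*\},
$$

and put $T:=\bar v-v_0$ and $\delta:=R^*-P(v_0)>0$. We have $\dot v\le-1$ whenever $w\le w_0$ and $v\ge v_0$. So if $w\le w_0$ on $[t-T,t]$, then $v(t)\le v_0$. Consequently,

$$
w\le w_0\text{ on }[t-T,t]\ \text{ and }\ x(t)\ge x^*\quad\Longrightarrow\quad \dot x(t)\le-\delta . \tag{16}
$$

During an excursion of $x$ above $x_0$, we have $\dot w\le-y(x_0)<0$. By (16), $x$ decreases once the excursion has lasted for a time $T_1:=T+(\bar w-w_0)/y(x_0)$. As $\dot x\le P(\bar v)$, this yields $x\le\bar x:=x_0+P(\bar v)T_1$.

Similarly, once an excursion of $w$ below $w_0$ has lasted for a time $T_2:=T+(\bar x-x^*)/\delta$, (16) gives $x\le x^*$ for the rest of that excursion, and so $\dot w\ge0$. As $\dot w\ge-y(\bar x)$, this yields $w\ge\underline w:=w_0-y(\bar x)T_2$.

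It follows that $v\ge\underline v:=\min\{v(0),N^{-1}(\underline w)\}$. Finally, $\dot x\ge P(\underline v)-R(x)$ is positive for small $x$, so $x$ is bounded away from $0$.

By LaSalle's principle [10, §5.4], a solution confined to a compact set on which $\dot V\le0$ approaches the largest invariant subset of $\{\dot V=0\}$. On that subset, $x\equiv x^*$ and $q\equiv0$. Then $\dot x=0$ gives $v=v^*$, and $q=0$ gives $w=w^*$. Hence every solution converges to the equilibrium. ∎

Part (b) identifies the set-points at which the instability under saturated degradation, noted in [2], can occur. At all other set-points, stability is global.

**Corollary II.2 (Saturated degradation).** *Let $\phi(x)=\gamma_1x/(\gamma_2+x)$ with $\gamma_1,\gamma_2>0$, let $h(x)=x$, and fix $x^*>0$. The equilibrium of (1) is GAS for every admissible controller with $r/\theta=x^*$ if and only if $\bar m(1+x^*/\gamma_2)\le4$. For $\psi(z)=z$, this condition reads $x^*\le3\gamma_2$.*

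*Proof.* Here $\ell(x)=1+x/\gamma_2$, so sufficiency is Theorem II.1(b). If the inequality fails, then $m(z_1^*)\ell(x^*)>4$ for some $z_1^*$. For large $\mu$, the controller (4) then has $r/\theta=x^*$ and an unstable equilibrium. ∎

Thus, with linear actuation and sensing, no controller can produce sustained oscillations if degradation at the set-point runs at no more than three quarters of its capacity.

**Remark II.1 (Further examples).** Condition (iii) is easy to evaluate.

1. For $\phi(x)=\gamma x$, $h(x)=x$ and $\psi(z)=z+d/k$ with $d\ge0$, we have $\bar m\bar\ell=1$. This recovers the theorem of [2], as well as its version with a constant disturbance.

2. For $\phi(x)=\gamma x$ and Hill functions $\psi(z)=z^a/(K_1^a+z^a)$ and $h(x)=x^b/(K_2^b+x^b)$ with $a,b\ge1$, we have $\bar m=a$ and $\bar\ell=b$. So GAS holds for every admissible controller if and only if $ab\le4$.

3. For linear $\psi$ and $h$, and any degradation rate with $\phi'(0)>0$, the condition is $x\phi'(x)\ge\phi(x)/4$ for all $x>0$. For instance, let $\phi(x)=\gamma_0x+\gamma_1x/(\gamma_2+x)$ with positive constants. With $s:=x/\gamma_2$ and $c:=\gamma_1/(\gamma_0\gamma_2)$,
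$$
\frac{x\phi'(x)}{\phi(x)}=1-\frac{cs}{(1+s)(1+s+c)}\ge\frac{2}{1+\sqrt{1+c}},
$$
with equality at $s=\sqrt{1+c}$. So GAS holds for every admissible controller if and only if $\gamma_1\le48\gamma_0\gamma_2$. ∘

The equivalence of (ii) and (iii) holds for every plant, by (3) and (4). One might expect the same of (i), but both hypotheses of Theorem II.1 are needed.

**Proposition II.3 (Neither hypothesis can be dropped).** *There are two plants with $\bar m\bar\ell=4$, one with $\phi'(0)>0$ and one with $h$ concave, each of which has an admissible controller for which the equilibrium of (1) is not GAS.*

*Proof.* We design the plants so that (6) is close to a conservative oscillator, and so that $V$ increases over one revolution.

***The oscillator:*** Let $p:=1-e^{2X}$ and $U(X):=(e^{2X}-1)/2-X$. The system

$$
\mathrm dX/\mathrm ds=u,\qquad \mathrm du/\mathrm ds=p \tag{17}
$$

conserves $E:=u^2/2+U(X)$, and each level set $\{E=E_0\}$ with $E_0>0$ is a periodic orbit. On such an orbit, define

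$$
I:=-\oint\Big(u^2e^{4X}+u^2p^2+\tfrac34p^3\Big)\,\mathrm ds .
$$

We have $\oint u^2p\,\mathrm ds=0$, and integration by parts gives $\oint p^3\,\mathrm ds=4\oint u^2pe^{2X}\,\mathrm ds$. Therefore

$$
I=\oint u^2\big(e^{4X}-2e^{2X}\big)\,\mathrm ds=2\int_{\{U\le E_0\}}\sqrt{2(E_0-U)}\,\big(e^{4X}-2e^{2X}\big)\,\mathrm dX .
$$

The negative part of $e^{4X}-2e^{2X}$ is integrable on $\mathbb R$, while its positive part is not. By monotone convergence, $I/\sqrt{E_0}\to+\infty$ as $E_0\to\infty$. Fix $E_0$ with $I>0$, and let $T_0$ be the corresponding period. Also fix $x^*$ so large that $|X|<x^*-1$ on $\{E\le E_0\}$.

***The plants:*** Let $j\in\{1,-1\}$ and $n:=4-3j$, and let $A>0$ be small. Put

$$
\psi(z):=z^n,\qquad \phi:=h^{n/4}/n,\qquad h(x):=1+2jA^2\big(e^{2j(x-x^*)}-1\big)\quad\text{for }x\ge1 .
$$

For $j=1$, extend $\phi$ to $[0,1]$ in a $C^1$ manner with $\phi(0)=0$ and $\phi'>0$, and set $h=\phi^4$. For $j=-1$, extend $h$ to a concave $C^1$ function with $h(0)=0$, and set $\phi=h^{7/4}/7$. The latter extension exists since $0<h'(1)<h(1)$ for small $A$. Both are plants with $m\equiv n$ and $\ell\equiv4/n$.

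The controller $k=1/n$, $r=\mu=\theta=1$ is admissible, with $v^*=w^*=0$, $P=e^{nv}/n$ and $R=(1+y)^{n/4}/n$. Define $V$ by (8) with $\beta=\varepsilon=n/4$, so that $\kappa=0$. We use $V$ only where $|y|$ is small, so it is well defined even for $n=7$. Now $P'=4\varepsilon P$ and $4\varepsilon F=f-1=e^{nq}-1$. Thus (9) and the first line of (11) give

$$
\dot V=-P\Omega-2P(\cosh v-1)\,q\,(e^{nq}-1)-y(R\omega-R^*). \tag{18}
$$

Introduce coordinates $(X,u,\xi)$ through

$$
x=x^*+jX,\qquad v=jAu,\qquad y+2q=jA^3\xi .
$$

Then $y=-2jA^2p$ and $q=jA^2p+jA^3\xi/2$. Let $K:=\{E\le E_0,\ |\xi|\le C\}$, where $C:=1+\max_{E\le E_0}|2ue^{2X}|$. For small $A$, the set $K$ corresponds to a subset of $\mathbb R^3_{>0}$. By (6) and $\dot q=-y-2q\cosh v$, uniformly on $K$,

$$
\dot X=Au+O(A^2),\qquad \dot u=Ap+O(A^2),\qquad \dot\xi=-2\xi+4ue^{2X}+O(A). \tag{19}
$$

Also, $G=2A^2U+O(A^4)$ and $S=v^2+O(A^3)$. Formula (12) gives $P\Omega=A^6\xi^2/4+O(A^7)$, and Taylor expansion gives $R\omega-R^*=-3jy^2/32+O(y^3)$. With (18) we find, uniformly on $K$,

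$$
V=2A^2\big(E+O(A)\big),\qquad \dot V=-A^6\Big(\tfrac14\xi^2+u^2p^2+\tfrac34p^3+O(A)\Big). \tag{20}
$$

***The contradiction:*** Suppose that the equilibrium is GAS. Consider the solutions starting at $(X,u,\xi)=(0,u_0,0)$ with $0\le u_0\le\sqrt{2E_0}$. Convergence is uniform on compact sets, so $\sup_{t\ge0}E$ depends continuously on $u_0$. It equals $0$ at one endpoint and is at least $E_0$ at the other. Hence one of these solutions has $\sup_{t\ge0}E=E_0$.

This solution stays in $K$, because by (19) the vector field points inward on $|\xi|=C$ for small $A$. Since the solution converges to the equilibrium, $V$ attains a positive maximum along it, at some time $t_0$. By (20), $E(t_0)=E_0+O(A)$.

On $[t_0,t_0+T_0/A]$, Grönwall's inequality and (19) show that $(X,u)$ is $O(A)$-close to a solution of (17) with energy $E_0$, where $s=A(t-t_0)$. The last equation of (19) also gives

$$
\xi=2ue^{2X}+O(A)+O\big(e^{-2(t-t_0)}\big).
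$$

All implied constants are independent of $A$ and $t_0$. Integrating (20), we obtain

$$
V(t_0+T_0/A)-V(t_0)=A^5\big(I+O(A)\big)>0
$$

for sufficiently small $A$. This contradicts the choice of $t_0$. ∎

## III. Discussion and conclusion

For first-order plants with $\phi'(0)>0$ and concave degradation or sensing, local stability under every admissible antithetic controller implies global stability under every such controller. Both amount to a bound of 4 on the logarithmic gain. Without either hypothesis the implication can fail, so it does not follow from the feedback motif alone.

Our necessary and sufficient conditions concern families of controllers. We have not determined the exact region of global stability for an individual controller when the gain exceeds 4, and we have not included dilution of $z_1$ and $z_2$. It would be interesting to see whether functions of the form (8) can be adapted to these questions.
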